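\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\Tr}{\textbf{Trace}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{\LARGE \bf
Least Squares Training of Quadratic Convolutional Neural Networks with a Minimal Number of Filters
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the known equivalence between a 2-layer quadratic convolutional network and a quadratic network with a banded weight matrix. For an input of length $n$ and filters of length $f$, the existing formulation relies on up to $2(f+1)(n-f+1)$ filters. It is shown that $f+2$ filters are enough for every $n$, and that no smaller number works for every $n$. The exact number of filters is also found, for all $n\geq f\geq2$, when the filters are fixed before the data are seen. Almost every choice of that many filters lets one least squares solve return globally optimal network weights. For large inputs of dimension $d\geq2$ and filters of side $f\geq3$, exactly $((2f-1)^d+3)/2+d$ filters are required, whether they are trained or fixed.
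\end{abstract}

\section{INTRODUCTION}
Neural networks with quadratic activation functions are attractive in system theory because they can be trained to global optimality and their input-output equation can be analyzed directly. These guarantees come from optimizing over a matrix in place of the weights. They apply to a given architecture only if it is wide enough to realize the optimal matrix.

For a 2-layer quadratic convolutional neural network (CQNN) with $K$ patches and filters of length $f$, the authors of \cite{bartan} gave an exact semidefinite training problem whose solution is realized with at most $2(f+1)K$ filters \cite[Theorem 8.1]{bartan}. Building on this, the main theorem of \cite{source} rewrote unregularized training as that of a quadratic neural network (QNN) with a banded matrix, which is solvable by least squares. That result inherits the width requirement of \cite{bartan}, which grows with the input. A bound independent of $K$ follows from choosing a basis of the functions of one patch, in the spirit of the intrinsic dimension of \cite{venturi}. However, this takes $f(f+3)/2$ filters and makes no use of the overlap between patches.

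This paper proves that the equivalence of \cite{source} already holds with $f+2$ filters, for all input lengths, loss functions and activation parameters. This is the best possible bound in terms of $f$ alone. Exact thresholds are also obtained for fixed filters and for large inputs of higher dimension.

Related spanning problems have been studied in other fields. The authors of \cite{preskitt} showed that circular shifts of $2f-1$ complex masks can span the cyclically banded Hermitian matrices. That setting has no boundary, no linear term and no trained masks. For polynomial matrices with independent generic coefficients, the authors of \cite{dopico} proved that the trimmed Sylvester matrices have full rank, and the authors of \cite{law} proved that $d$ surplus channels are needed for invertibility in $d$ variables. These are the closest analogues of the fixed-filter results below. They do not apply to a CQNN, whose coefficients are products of filter entries. Finally, the complex version of the single-patch problem is the isotropic rank problem for quadrics treated in \cite{canino}.

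Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:ls} treats fixed filters, and Section~\ref{sec:dim} treats higher dimensions. Section~\ref{sec:results} evaluates the bounds on the examples of \cite{source}.

\section{PRELIMINARIES}
\label{sec:prelim}
\subsection{Quadratic Convolutional Neural Networks}
Let $n\geq f\geq2$ and $K=n-f+1$. Let $S_k\in\R^{n\times f}$ place a vector in positions $k,\dots,k+f-1$, so that the $k^{th}$ patch of $x\in\R^n$ is $\chi_k=S_k^Tx$. A \emph{filter} is a unit vector $w\in\R^f$ with entries $w^{(i)}$, and a \emph{bank} is a list $W=(w_1,\dots,w_m)$ of filters. With $\sigma(z)=az^2+bz+c$, loss $l$, and data $(x_i,y_i)$, $i=1,\dots,N$, the unregularized training problem is
\begin{equation}
\label{eq:cqnn}
\begin{split}
\min\;& l(\hat y,y)\\
\text{s.t.}\;& \hat y_i=\sum_{j=1}^m\sum_{k=1}^K\alpha_{jk}\sigma(w_j^T\chi_{i,k}),\quad \|w_j\|_2=1
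\end{split}
\end{equation}

\subsection{Banded Quadratic Neural Networks}
Let $\B_n$ be the space of pairs $(\bar Z^1,\bar Z^2)$, where $\bar Z^2\in\R^n$ and $\bar Z^1\in\R^{n\times n}$ is symmetric with $\bar Z^1_{r,r'}=0$ for $|r-r'|\geq f$. Its dimension is
\begin{equation}
D=(f+1)K+p,\qquad p=\tfrac12(f-1)(f+2)
\end{equation}
The QNN problem of \cite[Theorem 1]{source} is
\begin{equation}
\label{eq:qnn}
\begin{split}
\min\;& l(\hat y,y)\\
\text{s.t.}\;& \hat y_i=ax_i^T\bar Z^1x_i+bx_i^T\bar Z^2+c\Tr(\bar Z^1)\\
&(\bar Z^1,\bar Z^2)\in\B_n
\end{split}
\end{equation}
Define
\begin{equation*}
[w]_k=(S_kww^TS_k^T,\;S_kw),\qquad \Phi_W(\alpha)=\sum_{j,k}\alpha_{jk}[w_j]_k
\end{equation*}
Expanding $\sigma$ shows that the network in (\ref{eq:cqnn}) has the input-output equation in (\ref{eq:qnn}) with $(\bar Z^1,\bar Z^2)=\Phi_W(\alpha)$.

A number $m$ of filters is called \emph{sufficient} if every element of $\B_n$ equals $\Phi_W(\alpha)$ for some bank of $m$ filters and some $\alpha$. Problems (\ref{eq:cqnn}) and (\ref{eq:qnn}) then range over the same input-output equations. If $ab\neq0$, sufficiency is also necessary for the two problems to always have the same solutions. Indeed, take inputs that determine a quadratic polynomial and labels generated by a pair that is not realized. Then (\ref{eq:qnn}) attains zero squared loss and (\ref{eq:cqnn}) does not.

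A single bank $W$ is called \emph{universal} if the linear map $\Phi_W$ is onto. The minors of $\Phi_W$ are analytic on a connected product of spheres. Therefore, if one bank has rank at least $r$, then almost every bank does.

Let $J=\mathrm{diag}(I_f,-1)$ and $\hat w=[w^T\;1]^T$. The nonzero real solutions of $v^TJv=0$ are multiples of the vectors $\hat w$, where $w$ is a filter.

\begin{lemma}
\label{lem:sz}
\cite{sturm,bartan} A positive semidefinite matrix $P$ of rank $r$ with $\Tr(JP)=0$ is a sum of $r$ matrices $vv^T$ with $v^TJv=0$.
\end{lemma}

\section{CQNN WITH $f+2$ FILTERS FORMULATED AS A QNN}
\label{sec:main}
Two lemmas prepare the main theorem. The first settles the case of one patch.

\begin{lemma}
\label{lem:one}
If $n=f$, then $f+2$ filters are sufficient and $f+1$ are not.
\end{lemma}
\begin{proof}
Identify a pair in $\B_f$ with
\begin{equation*}
Z=\begin{bmatrix}\bar Z^1&\bar Z^2\\(\bar Z^2)^T&\Tr(\bar Z^1)\end{bmatrix}
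\end{equation*}
Then $\Tr(JZ)=0$, and $[w]_1$ becomes $\hat w\hat w^T$. It is enough to write $Z=V\Lambda V^T$, where $V$ has $f+2$ columns, $\Lambda$ is diagonal with entries $\pm1$, and $\tau(V)=\Tr(JVV^T)$ is zero. Grouping the columns by sign then gives $Z=P_+-P_-$ and $VV^T=P_++P_-$, so $\Tr(JP_\pm)=0$. The ranks of $P_\pm$ add up to at most $f+2$, and Lemma~\ref{lem:sz} applies to both.

Start from the spectral decomposition of $Z$, padded with zero columns whose signs are free. If $\tau(V)\neq0$, choose $\xi$ such that $\xi^TJ\xi$ has the opposite sign. If $Z$ is singular, there are two zero columns. Replacing both by $\lambda\xi$, with opposite signs in $\Lambda$, preserves $Z$ and adds $2\lambda^2\xi^TJ\xi$ to $\tau$. Some $\lambda$ therefore gives $\tau=0$.

If $Z$ is nonsingular, the first $f+1$ columns of $V$ form a basis and the last is zero. Solve $V\nu=\xi$, and choose the last entry of $\nu$ and the last sign of $\Lambda$ so that $\nu^T\Lambda\nu=0$. Rescale $\xi$ and $\nu$ so that $\|\nu\|_2=1$. The vectors $\nu$ and $\nu'=\Lambda\nu$ are orthonormal, and
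\begin{equation*}
G=I+(\lambda-1)\nu\nu^T+(\lambda^{-1}-1)\nu'\nu'^T
\end{equation*}
satisfies $\Lambda G\Lambda=G^{-1}$. Hence $(VG)\Lambda(VG)^T=Z$, while
\begin{align*}
\tau(VG)={}&\tau(V)+(\lambda^2-1)\xi^TJ\xi\\
&+(\lambda^{-2}-1)(V\nu')^TJV\nu'
\end{align*}
This changes sign as $\lambda$ runs over $[1,\infty)$, so it has a zero.

For the lower bound, take $Z=\mathrm{diag}(-f,I_{f-1},-1)$, which satisfies $\Tr(JZ)=0$. Suppose that $Z=V\mathrm{diag}(\alpha)V^T$ with $V=[\hat w_1\cdots\hat w_{f+1}]$. All factors are invertible, so the filters are distinct and $V^TZ^{-1}V$ is diagonal. Since $Z^{-1}=J-(1+1/f)e_1e_1^T$, where $e_j$ denotes a coordinate vector,
\begin{equation*}
(1+1/f)\,w_i^{(1)}w_j^{(1)}=w_i^Tw_j-1<0,\qquad i\neq j
\end{equation*}
Three real numbers cannot have pairwise negative products, and $f+1\geq3$. This is a contradiction.
\end{proof}

For longer inputs a standard device is used: a map whose image is a cone is onto if it has a zero at which its derivative is onto. Such a zero of $(W,\alpha)\mapsto\Phi_W(\alpha)$ will be called \emph{regular}, with derivatives in $w_j$ taken along the sphere. For $n>f$, define the last-row map
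\begin{equation*}
\ell_n(\bar Z^1,\bar Z^2)=[\bar Z^1_{n,n-f+1}\;\cdots\;\bar Z^1_{n,n}\;\;\bar Z^2_n]^T\in\R^{f+1}
\end{equation*}
Its kernel is $\B_{n-1}$, padded with zeros, and $\ell_n([w]_K)=w^{(f)}\hat w$.

\begin{lemma}
\label{lem:two}
If $n=f+1$ and $m=f+2$, there is a regular zero at which the vectors $w_j^{(f)}\hat w_j$ span $\R^{f+1}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a zero.} For $j=1,\dots,f$, let $w_j=e_j$ and
\begin{equation*}
\alpha_{j1}=(j-1)\binom{f-1}{j-1},\qquad \alpha_{j2}=-(f-j)\binom{f-1}{j-1}
\end{equation*}
Only $\alpha_{11}$ and $\alpha_{f2}$ vanish, and no two of the vectors $(\alpha_{j1},\alpha_{j2})$ are parallel. Let $\rho=\sqrt f$ and $u=[1\cdots1]^T/\rho$. The last two filters are $u$ and $-u$, with zero output weights. Since $[e_j]_2=[e_{j+1}]_1$ and $\alpha_{j2}=-\alpha_{j+1,1}$ for $j<f$, it follows that $\Phi_W(\alpha)=0$.

\emph{Step 2: the first $f$ filters miss at most three directions.} Let $\mathcal L$ be the image of the derivative with respect to the first $f$ filters and their output weights. Consider a functional $\Tr(Y\bar Z^1)+\zeta^T\bar Z^2$, with $Y$ symmetric and banded, that vanishes on $\mathcal L$. Varying the output weights gives $Y_{ii}=-\zeta_i$ for all $i$. Moving $w_j$ in the direction $e_i$, $i\neq j$, gives
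\begin{equation}
\label{eq:dual}
\alpha_{j1}(2Y_{ij}+\zeta_i)+\alpha_{j2}(2Y_{i+1,j+1}+\zeta_{i+1})=0
\end{equation}
Take $i=j+1$ and increase $j$ from $1$, where $\alpha_{11}=0$. This gives $2Y_{j,j+1}+\zeta_{j+1}=0$ for $2\leq j\leq f$. Take $i=j-1$ and decrease $j$ from $f$, where $\alpha_{f2}=0$. This gives $2Y_{j,j+1}+\zeta_j=0$ for $1\leq j\leq f-1$. Thus $\zeta_2=\dots=\zeta_f$, and $\zeta$ lies in a space of dimension three. If $\zeta=0$, then (\ref{eq:dual}) for $(i,j)$ and $(j,i)$ forces $Y_{ij}=Y_{i+1,j+1}=0$, so $Y=0$. Therefore $\mathcal L$ has codimension at most three.

\emph{Step 3: the zero is regular.} With $\mathbf 1$ the vector of ones, define $\psi:\B_n\to\R^3$ by
\begin{equation*}
\psi=\begin{bmatrix}
e_1^T(\bar Z^1\mathbf 1-\bar Z^2)\\
e_n^T(\bar Z^1\mathbf 1-\bar Z^2)\\
\mathbf 1^T\bar Z^1\mathbf 1-2\,\mathbf 1^T\bar Z^2+\Tr(\bar Z^1)
\end{bmatrix}
\end{equation*}
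Writing $\eta=\mathbf 1^Tw-1$,
\begin{equation*}
\psi([w]_1)=\begin{bmatrix}w^{(1)}\eta\\0\\\eta^2\end{bmatrix},\qquad
\psi([w]_2)=\begin{bmatrix}0\\w^{(f)}\eta\\\eta^2\end{bmatrix}
\end{equation*}
Both vanish at each $w=e_j$. Their derivatives vanish there too, except for the first at $e_1$ and the second at $e_f$, where the corresponding weight is zero. Hence $\mathcal L\subseteq\ker\psi$. Now let
\begin{align*}
T_k&=(\rho+1)[u]_k-(\rho-1)[-u]_k\\
&=(2S_kuu^TS_k^T,\;2\rho S_ku)
\end{align*}
Substitution gives $\psi(T_1)=\psi(T_2)=[0\;\;0\;\;2-2f]^T$. This vector, $\psi([u]_1)$ and $\psi([u]_2)$ span $\R^3$. By Step 2, $\mathcal L=\ker\psi$. The image of the full derivative contains $\mathcal L$ and all $[\pm u]_k$, so it equals $\B_n$.

\emph{Step 4: the spanning condition.} Near this point the zero set is a smooth manifold of regular zeros, whose tangent space is the kernel of the derivative. Since $T_1-T_2\in\mathcal L$, the manifold contains a curve through the point along which the output weights of $\pm u$ have, as initial velocities, their coefficients in $T_1-T_2$. On this curve
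\begin{equation*}
0=\ell_n(\Phi_W(\alpha))=\sum_{j=1}^{f+2}\alpha_{j2}w_j^{(f)}\hat w_j
\end{equation*}
Differentiating entry $j<f$ at the initial point gives
\begin{equation*}
\alpha_{j2}\,\dot w_j^{(f)}-2/f=0
\end{equation*}
Thus $w_j^{(f)}\neq0$ for all $j<f$ at small nonzero times. The same holds for $j=f$ and $j=f+1$ by continuity. Finally, $\hat e_1,\dots,\hat e_f,\hat u$ form a basis because $\mathbf 1^Tu\neq1$, and so do the nearby vectors $\hat w_1,\dots,\hat w_{f+1}$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $n\geq f\geq2$.
\begin{enumerate}
\item Any number $m\geq f+2$ of filters is sufficient. Hence, for all $a,b,c$, all loss functions and all data, the CQNN problem (\ref{eq:cqnn}) and the QNN problem (\ref{eq:qnn}) have the same optimal value and the same optimal input-output equations.
\item No number smaller than $f+2$ is sufficient for all $n$. For a given $n$, sufficiency requires $m\geq D/n$, and so $m\geq f+1$ whenever $n>f(f-1)/2$.
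\end{enumerate}
\end{theorem}
\begin{proof}
Extra filters can be given zero weights, so let $m=f+2$. The case $n=f$ is Lemma~\ref{lem:one}. For $n>f$, take the point from Lemma~\ref{lem:two} and set $\alpha_{jk}=0$ for $k\geq3$. It is still a zero. The image $\mathcal I$ of the derivative contains $\B_{f+1}$ and every $[w_j]_k$.

Suppose that $\mathcal I$ contains $\B_{r-1}$, where $f+2\leq r\leq n$. The pairs $[w_j]_{r-f+1}$ lie in $\B_r$, and their images $w_j^{(f)}\hat w_j$ under $\ell_r$ span $\R^{f+1}$. Since $\ker\ell_r=\B_{r-1}$, it follows that $\mathcal I$ contains $\B_r$. By induction $\mathcal I=\B_n$. By the implicit function theorem, the realized pairs include a neighborhood of zero. Scaling $\alpha$ then gives all of $\B_n$.

The first lower bound is in Lemma~\ref{lem:one}. For the second, the parameters form a manifold of dimension $m(f-1)+mK=mn$. Its image has measure zero if $mn<D$, and $D/n=f+1-f(f-1)/(2n)$.
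\end{proof}

\begin{remark}[Individual input lengths]
For a given $n>f(f-1)/2$, Theorem~\ref{thm:main} shows that the least sufficient number is $f+1$ or $f+2$. It does not decide between the two when $n>f$.
\end{remark}

\begin{remark}[Regularization]
No bound independent of $n$ is possible with the penalty $\beta\sum|\alpha_{jk}|$, $\beta>0$, of \cite{bartan}. Let $ab\neq0$ and $T=\sum_k[u_k]_k$, where $u_1,\dots,u_K$ are distinct filters with positive entries. Take inputs that determine a quadratic polynomial. The labels can then be chosen so that $T$ is the stationary point of the strictly convex function $\|\hat y-y\|^2+\beta\Tr(\bar Z^1)$. Since $\sum|\alpha_{jk}|\geq\sum\alpha_{jk}=\Tr(\bar Z^1)$, a network that is optimal over all widths realizes $T$ with $\alpha\geq0$. Its vectors $S_kw_j$ with $\alpha_{jk}>0$ therefore span the same space as the $S_ku_k$. A combination of two or more of the latter does not fit in one patch. Hence the bank contains $u_k$ or $-u_k$ for every $k$, and $m\geq K$.
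\end{remark}

\section{CQNN WITH FIXED FILTERS FORMULATED AS LEAST SQUARES}
\label{sec:ls}
The filters in Theorem~\ref{thm:main} depend on the pair being realized. If they are fixed in advance, only the $mK$ output weights remain. The next theorem shows that this count is the only obstruction.

\begin{theorem}
\label{thm:fixed}
For all $n\geq f\geq2$ and all $m$, almost every bank satisfies $\mathrm{rank}\,\Phi_W=\min(mK,D)$. A universal bank therefore exists if and only if
\begin{equation}
\label{eq:fixed}
m\geq f+1+\left\lceil\frac{(f-1)(f+2)}{2(n-f+1)}\right\rceil
\end{equation}
and then almost every bank is universal. The right side equals $f+2$ for $n\geq(f-1)(f+4)/2$.
\end{theorem}
\begin{proof}
One bank of rank $\min(mK,D)$ must be found. For $K=1$, the pairs $[w]_1$ span $\B_f$ by Lemma~\ref{lem:one}, so they contain a basis and the claim follows. Let $K\geq2$.

\emph{Step 1: complex filters.} For a point $(w,h)$ of the complex cone $h^2=w^Tw$, set
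\begin{equation*}
[w,h]_k=(S_kww^TS_k^T,\;hS_kw)
\end{equation*}
At real points with $h\neq0$ this is $h^2[w/h]_k$. The cone is irreducible, as $f+1\geq3$, and it has smooth real points. Its real points are thus Zariski dense. A minor that is nonzero for $m$ complex points is therefore nonzero for some bank, so complex points may be used.

Write $w(t)=\sum_iw^{(i)}t^{i-1}$, and encode a pair by $A(s,t)=\sum\bar Z^1_{r,r'}s^{r-1}t^{r'-1}$ and $B(t)=\sum\bar Z^2_rt^{r-1}$. For $[w,h]_k$,
\begin{equation*}
A=(st)^{k-1}w(s)w(t),\qquad B=ht^{k-1}w(t)
\end{equation*}

\emph{Step 2: the first $f+1$ filters.} Let $z_1\neq1$ be a $K^{th}$ root of unity and let $z_2,\dots,z_f$ be distinct primes. For $j\leq f$, define
\begin{equation*}
w_j(t)=\prod_{i\neq j}(t-z_i),\quad h_j^2=w_j^Tw_j,\quad \kappa_j=\frac{h_j}{w_j(1)}
\end{equation*}
Since $w_1$ is real, $\kappa_1\neq0$. The signs of $h_2,\dots,h_f$ can thus be chosen so that $\kappa_j\neq\kappa_1$ for $j\geq2$. Let $(w_{f+1},h_{f+1})=(w_1,-h_1)$.

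The resulting $(f+1)K$ columns are independent. Indeed, a relation among them consists of polynomials $\gamma_j$ with
\begin{equation*}
\sum_j\gamma_j(st)w_j(s)w_j(t)=0,\qquad\sum_jh_j\gamma_j(t)w_j(t)=0
\end{equation*}
Setting $s=z_j$ gives $\gamma_j=0$ for $2\leq j\leq f$, and $s=z_1$ gives $\gamma_1+\gamma_{f+1}=0$. The second identity then gives $\gamma_1=\gamma_{f+1}$, so all $\gamma_j$ vanish. This settles $m\leq f+1$.

\emph{Step 3: the remaining filters.} Let $m=f+1+r$ with $r\geq1$. Consider the $p$ functionals
\begin{align*}
\lambda_{ij}&=A(z_i,z_j), &&1\leq i<j\leq f\\
\mu_i&=B(z_i)-\kappa_iA(z_i,1), &&2\leq i\leq f
\end{align*}
Their values on $[w,h]_k$ are
\begin{align*}
\lambda_{ij}&=(z_iz_j)^{k-1}w(z_i)w(z_j)\\
\mu_i&=z_i^{k-1}w(z_i)\,(h-\kappa_iw(1))
\end{align*}
They vanish on all columns from Step 2. It remains to make the $p\times rK$ matrix of their values on the new columns have full rank.

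For $\nu=0,\dots,r-1$, let $u_\nu$ be the polynomial of degree less than $f$ with
\begin{equation*}
u_\nu(z_1)=w_1(z_1),\qquad u_\nu(z_i)=\epsilon z_i^{\nu K},\quad i\geq2
\end{equation*}
Then $u_\nu\to w_1$ as $\epsilon\to0$, and the coordinate $h$ of $u_\nu$ is chosen to tend to $h_1$. Index the new columns by $q=\nu K+k-1\in\{0,\dots,rK-1\}$. Because $z_1^K=1$, their values for $2\leq i\leq f$ and $j>i$ are
\begin{align*}
\lambda_{1i}&=\epsilon\,w_1(z_1)(z_1z_i)^q,\qquad \lambda_{ij}=\epsilon^2(z_iz_j)^q\\
\mu_i&=\epsilon\,z_i^q\big(w_1(1)(\kappa_1-\kappa_i)+o(1)\big)
\end{align*}
After its rows are rescaled, this matrix tends to the Vandermonde matrix on the $p$ nodes $z_1z_i$, $z_iz_j$ and $z_i$. These are distinct by unique factorization and because $z_1$ is not a positive real number. The rank is therefore $\min(p,rK)$ for small $\epsilon\neq0$. Adding the $(f+1)K$ columns from Step 2 gives rank $\min(D,mK)$.
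\end{proof}

\begin{corollary}
\label{cor:ls}
Draw $m$ filters independently and uniformly from the sphere, with $m$ satisfying (\ref{eq:fixed}). With probability one, the following holds for all data sets. If $H$ is the $N\times mK$ matrix with entries $\sigma(w_j^T\chi_{i,k})$ and $H^\dagger$ is its pseudoinverse, then
\begin{equation}
\alpha=H^\dagger y
\end{equation}
minimizes $\|\hat y-y\|^2$ over all CQNNs with any number of filters of length $f$.
\end{corollary}
\begin{proof}
The bank is almost surely universal. The range of $H$ is then the set of feasible $\hat y$ in (\ref{eq:qnn}), which contains the output of every such CQNN.
\end{proof}

\section{HIGHER DIMENSION CONVOLUTIONS}
\label{sec:dim}
Let the input now be a $d$-dimensional array of side $n$, and let the filters be unit-norm arrays of side $f$, with stride 1 and $K=n-f+1$ positions along each axis. The space $\B_n$ consists of the pairs with $\bar Z^1_{r,r'}=0$ for $\|r-r'\|_\infty\geq f$, and $D$ is its dimension. The other definitions are unchanged. Let
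\begin{equation*}
Q=(2f-1)^d,\qquad R=(Q+3)/2
\end{equation*}
For $d=1$, the number $R+d$ equals $f+2$. In higher dimensions it is the exact threshold for large inputs, even when the filters are trained. Step 2 of the proof is a classical general position argument, as in \cite{forster}.

\begin{theorem}
\label{thm:dim}
Let $d\geq2$ and $f\geq3$. For all sufficiently large $n$, almost every bank of $R+d$ filters is universal, while the pairs realized with $R+d-1$ trained filters form a set of measure zero in $\B_n$.
\end{theorem}
\begin{proof}
\emph{Step 1: filters as sections.} Index the arrays from zero. Take one offset from each class $\pm\delta$ in $\{1-f,\dots,f-1\}^d$, and split it as $\delta=\delta^+-\delta^-$ into positive and negative parts. The entries $\bar Z^1_{r+\delta^+,r+\delta^-}$ are the coefficients of $t^r$ in a polynomial of degree at most $n-1-|\delta_i|$ in each $t_i$. Likewise, $\bar Z^2$ gives a polynomial of degree at most $n-1$ in each variable. On $X=(\mathbb P^1_{\mathbb C})^d$, define the rank $R$ bundle
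\begin{align*}
E={}&\mathcal O(f-1,\dots,f-1)\\
&\oplus\bigoplus_{\pm\delta}\mathcal O(f-1-|\delta_1|,\dots,f-1-|\delta_d|)
\end{align*}
and let $M=\mathcal O(K-1,\dots,K-1)$. The complexification of $\B_n$ is $H^0(E\otimes M)$. A filter at the first position is a section $\phi_w$ of $E$, and shifting it by $k$ multiplies it by $t^k$. Thus $\Phi_W$ is the map on global sections obtained by tensoring
\begin{equation}
\label{eq:sheaf}
(\phi_{w_1},\dots,\phi_{w_m}):\mathcal O^m\to E
\end{equation}
with $M$. By Lemma~\ref{lem:one}, applied with length $f^d$, the $\phi_w$ span $H^0(E)$. As $E$ is globally generated, they span every fiber.

\emph{Step 2: general position.} Let $X_r^m$ be the closed set on which (\ref{eq:sheaf}) has rank at most $R-r$. The claim is that, for a dense set of banks,
\begin{equation}
\label{eq:strata}
\dim X_r^m\leq R+d-m-r,\qquad r\geq1
\end{equation}
where a negative bound means that the set is empty. This is clear for $m=0$. Assume it for $m$, and note that $X_r^{m+1}\subseteq X_r^m$. An irreducible component of $X_r^m$ that lies in $X_{r+1}^m$ already satisfies the next bound. On each other component, pick a point where the rank is exactly $R-r$. For $w$ in a dense open subset of the sphere, $\phi_w$ raises the rank at all of these finitely many points. Then $X_r^{m+1}$ meets each such component in a proper closed subset, which proves the claim.

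\emph{Step 3: the upper bound.} For $m=R+d$ and a bank satisfying (\ref{eq:strata}), the map (\ref{eq:sheaf}) is onto. Let $F$ be its kernel. By Serre's vanishing theorem \cite[Theorem III.5.2]{hartshorne}, $H^1(F\otimes M)=0$ for all large $K$. This bank is then universal, and hence so is almost every bank.

\emph{Step 4: a rank defect for every smaller bank.} Let $m=R+d-1$ and assume (\ref{eq:strata}). Then $X_1^m$ is finite and $X_2^m$ is empty. The cokernel $C$ of (\ref{eq:sheaf}) is therefore locally generated by one element. It is isomorphic to $\mathcal O_\Gamma$, where $\Gamma$ is the finite scheme defined by the maximal minors. Since $X$ is smooth and $\Gamma$ has the expected codimension $m-R+1=d$, the Thom--Porteous formula \cite[Theorem 14.4]{fulton} gives its length as
\begin{equation*}
L=\deg\sum_{i_1\leq\dots\leq i_d}\xi_{i_1}\cdots\xi_{i_d}
\end{equation*}
where $\xi_1,\dots,\xi_R$ are the first Chern classes of the summands of $E$. Every term is nonnegative. Summing the degrees of the summands shows that $\det E=\mathcal O(g,\dots,g)$ with
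\begin{equation*}
g=\tfrac12\big((f-1)^2(2f-1)^{d-1}+3(f-1)\big)
\end{equation*}
Consequently $L\geq\deg(\xi_1+\dots+\xi_R)^d/d!=g^d$.

Let $K\geq L$. A general section of $E$ generates $C$ at every point of $\Gamma$. Also, $H^0(M)$ restricts onto $H^0(M|_\Gamma)$, because a scheme of length $L$ imposes independent conditions on forms of degree at least $L-1$ in the Segre embedding. Hence $H^0(E\otimes M)\to H^0(C\otimes M)$ is onto. It annihilates the image of $\Phi_W$, so
\begin{equation*}
\mathrm{rank}\,\Phi_W\leq D-L
\end{equation*}
This is a closed condition that holds on a dense set of banks, so it holds for every bank.

\emph{Step 5: training cannot remove the defect.} The realized pairs form a semialgebraic set of dimension at most $D-L+m(f^d-1)$. It is enough to show that $g^d>m(f^d-1)$. Since $Q\geq5^d\geq5(2d+1)$, one has $m\leq3Q/5$. Also $f^d\leq(3/5)^dQ\leq9Q/25$, so $mf^d<Q^2/4$. If $f\geq4$, then $g\geq Q/2$ and $g^d\geq Q^2/4$. If $f=3$ and $d\geq3$, then $g^d\geq(2Q/5)^3\geq8Q^2$. If $f=3$ and $d=2$, then $g^d=169$ and $m(f^d-1)=120$.
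\end{proof}

\section{RESULTS}
\label{sec:results}
Table~\ref{tab:counts} evaluates the bounds for the two architectures used in \cite{source}, with each input vector treated as a 1D signal. The counts are for one output and involve no new experiments.

\begin{table}[h]
\centering
\caption{Number of filters for the examples of \cite{source}}
\label{tab:counts}
\begin{tabular}{|l|c c|}
\hline
 & Robot arm & GPS emulation\\
 & $n=10$, $f=3$ & $n=360$, $f=7$\\
\hline
Upper bound of \cite{bartan} & 64 & 5664\\
Basis of one patch & 9 & 35\\
Sufficient, Theorem~\ref{thm:main} & 5 & 9\\
Exact for fixed filters & 5 & 9\\
Lower bound, trained filters & 4 & 8\\
\hline
\end{tabular}
\end{table}

In both cases, $f+2$ random filters almost surely realize every banded model exactly. This includes the models fitted by regularized least squares in \cite{source}. The latitude and longitude outputs of the GPS example can share the same nine filters. On large images, Theorem~\ref{thm:dim} gives exactly 16 filters of size $3\times3$ or 44 filters of size $5\times5$, where a basis of one patch would use 54 or 350.

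\section{CONCLUSIONS}
This paper shows that the banded QNN formulation of a CQNN is exact with $f+2$ filters, and that this is the least number valid for all input lengths. The exact number of fixed filters was found for every 1D input, so that globally optimal weights follow from a least squares problem in the output layer alone. For large inputs of higher dimension and $f\geq3$, trained and fixed filters have the same exact threshold. These results concern exact representation, and they give no bound on the conditioning of the least squares problem.

\end{document}
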